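# The Leakage Capacity of Non-Gaussian One-Time Random Projections

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much information $m$ one-time random linear measurements can reveal about a unit-energy signal of length $n$, when the secret matrix has i.i.d. entries and the signal distribution is arbitrary. For Gaussian entries the answer is known to be zero. Two facts are proved for other entries: i) if they have exponential tails and a density of bounded variation, the leakage is $O(\log^2 m)$, uniformly in $n$; ii) if they are sub-Gaussian but not Gaussian, some signals with $O(\log m)$ nonzero components leak $\Omega(\log^2 m)$. When both hypotheses hold, the worst-case leakage has order $\min\{n,\log m\}\log m$ for $n\ge2$ and large $m$. We also find the leading constant for nearly Gaussian generators. If each entry is a sum of $N$ uniform variables, the worst-case leakage over all lengths is $(1+o(1))\log^2m/(8\log N)$ nats as $N$ and $\log m/\log N$ tend to infinity.**

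***Index Terms*—Compressed sensing, confidentiality, cumulants, information leakage, metric entropy, random matrices.**

## I. Introduction

Compressed sensing (CS) acquires a signal $x$ through measurements $y=Ax$. If the random matrix $A$ is secret and is used once, the acquisition also acts as a cipher [1]. Bianchi, Bioglio and Magli [2] proved that a Gaussian matrix discloses the energy of $x$ and nothing else. For a class of non-Gaussian matrices, they bounded the advantage in distinguishing two unit-energy signals by $O(\sqrt m\,(\|x_1\|_4^2+\|x_2\|_4^2))$. This bound is vacuous for spiky signals, and some pairs of signals can indeed be told apart.

Distinguishing two signals, however, amounts to learning one bit. It is natural to ask *how many* bits an adversary can learn. Symmetry hides the order of the components of $x$, but this leaves $n-1$ real parameters, and the adversary holds $m$ noiseless real numbers.

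In this paper, we show that the answer has order $\log^2m$ for every non-Gaussian, sub-Gaussian entry distribution with a density of bounded variation, provided that $n\ge\log m$. The upper bound holds for all signal distributions and needs no flatness assumption. It comes from a short digest of the signal, which plays the role that the energy plays for Gaussian matrices. The lower bound comes from an explicit attack. Among sub-Gaussian matrices, the worst-case leakage is therefore either zero or at least of order $\log^2m$.

We then consider generators that approximate a Gaussian by summing $N$ variables. Under a condition on the cumulants, each nonzero cumulant of order $j\ge3$ contributes $\frac12(\log m-(j-2)\log N)_+$ nats, up to an explicit error term.

Section II gives definitions and reviews earlier work, and Section III states the results. The tools for the upper and lower bounds appear in Sections IV and V. Section VI examines the hypotheses and Section VII concludes. The longer proofs are collected in the Appendix.

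## II. Background

### A. Notations

Logarithms are natural, $\mathrm i$ is the imaginary unit, and $(u)_+=\max\{u,0\}$. We write $\hat p(t)=\int e^{\mathrm itu}p(u)\,du$. The total variation distance is $\delta$, the Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$, and the Kullback–Leibler divergence is $\mathrm{KL}$. Recall that $\delta\le H$, that $H^2(p,q)\le\|p-q\|_1$, and that $H^2$ is subadditive over products. Unless stated otherwise, the positive constants $c,C$ depend only on the entry distribution, and may change between occurrences.

### B. Sensing Matrices

The entries of the $m\times n$ matrix $A$ are independent copies of a variable $a$ with zero mean and unit variance. Its characteristic function is $\phi$ and its cumulants are $\kappa_j$. We say that $a$ is

- *regular* if $E[e^{s|a|}]<\infty$ for some $s>0$ and $a$ has a density of finite total variation $V$;
- *sub-Gaussian* if $E[e^{sa}]\le e^{\nu s^2}$ for some $\nu$ and all real $s$.

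All log-concave distributions are regular. For regular $a$ and $x\ne0$, the measurements are i.i.d. with a density $p_x$. In this case we fix $R>0$ such that $E[e^{R|a|}]<\infty$ and $\log\phi$ is analytic and bounded by $1$ on $|s|\le R$. Then

$$|\kappa_j|\le j!\,R^{-j},\qquad |\log\phi(s)|\le |s|^2/R^2\quad(|s|\le R).\tag{1}$$

### C. Security Definitions and Attack Model

We adopt the one-time, ciphertext-only scenario of [2]. The matrix is independent of $x$, and a computationally unbounded adversary sees only $y=Ax$. Two signals are $\vartheta$-indistinguishable if $\delta(Ax,Ax')\le\vartheta$. We define the *leakage capacity* as

$$\mathcal L(m,n)=\sup I(x;Ax),\qquad \mathcal L(m)=\sup_n\mathcal L(m,n),$$

where the first supremum is over all distributions of $x$ on the unit sphere of $\mathbb R^n$. For Gaussian entries, $\mathcal L(m)=0$ [2].

### D. Related Works

The analyses of non-Gaussian matrices in [2]–[5] concern asymptotic secrecy or the distinguishability of pairs of signals. Chen, De and Servedio [6] used cumulants to estimate the largest magnitudes in $x$ from a number of non-Gaussian measurements independent of $n$. These works do not determine the leakage capacity.

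Mutual information can be bounded through metric entropy [7]. For log-concave entries, the entropy of log-concave densities [8] yields $\mathcal L(m)=O(m^{1/5})$ up to logarithmic factors. Squared-logarithmic entropy bounds are known for Gaussian mixtures [9], so the new part of our upper bound is the case without Gaussian smoothing.

The closest methods concern sums of independent indicators. Daskalakis and Papadimitriou [10] covered this family by matching moments. Diakonikolas, Kane and Stewart [11] showed that its metric entropy depends on the accuracy $\epsilon$ as $\log^2(1/\epsilon)$. We borrow moment matching from these works. We also borrow from [11] the idea of separating nearly equispaced parameters by evaluating a transform at one of its zeros. In our setting the summands have a general distribution and weights on arbitrarily many scales. The leading constant also requires Hellinger estimates, which we obtain from higher-order Fisher information, a quantity studied in [12].

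## III. Leakage of the Measurements

The first result says that a short description of the signal nearly determines the distribution of the measurements.

**Proposition 1.** Let $a$ be regular, $m\ge3$, $0<\vartheta\le1$ and $\ell=\log(m/\vartheta)$. There is a function $\Lambda$ on the unit sphere of $\mathbb R^n$, taking $Z\le\exp(C\ell\min\{n,\ell\})$ values, such that signals with the same value of $\Lambda$ are $\vartheta$-indistinguishable. Moreover,

$$\mathcal L(m,n)\le C\min\{n,\log m\}\log m .$$

*Proof.* Given in item 6 of the Appendix. □

For example, suppose that a discrete attribute of the signal can be guessed a priori with probability at most $P_0$. Given $y$, it can be guessed with probability at most $ZP_0+\vartheta$. Indeed, at a cost $\vartheta$ we may replace $y$ by measurements of a fixed signal with the same digest, and these depend on $x$ only through $\Lambda(x)$.

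The converse does not require a density.

**Proposition 2.** Let $a$ be sub-Gaussian and not Gaussian. There are $c,m_0>0$ such that, for $m\ge m_0$ and $n\ge2$,

$$\mathcal L(m,n)\ge c\min\{n,\log m\}\log m .$$

The bound is attained by signals with $O(\log m)$ nonzero components.

*Proof.* Given in item 7 of the Appendix. □

**Corollary 1.** Let $a$ be sub-Gaussian and not Gaussian. Suppose either that $a$ is regular, or that independent white Gaussian noise of fixed variance $\sigma_e^2>0$ is added to $y$. For large $m$ and $n\ge2$, the leakage capacity is $\Theta(\min\{n,\log m\}\log m)$. In the noisy case the constants also depend on $\sigma_e$.

*Proof.* The first case combines the two propositions. For unit $x$, adding noise is equivalent to adding an independent Gaussian variable of variance $\sigma_e^2$ to each entry of $A$. After rescaling, the new entries are regular, sub-Gaussian and not Gaussian. □

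We next consider two ways of bringing the measurements closer to Gaussian. Let $\mathcal L_N^{\rm sum}(m)$ be the value of $\mathcal L(m)$ when each entry is $(a_1+\dots+a_N)/\sqrt N$, with independent copies $a_i$ of $a$. Let $\mathcal L^{\rm flat}_N(m)$ be its value when the entries are distributed as $a$ but the signals satisfy $\|x\|_\infty^2\le1/N$. Put

$$J=\frac{\log m}{\log N},\qquad S=\frac12\sum_{j\ge3:\ \kappa_j\ne0}\big(\log m-(j-2)\log N\big)_+ .$$

**Proposition 3.** Let $a$ be regular and $\alpha>0$. There are $C,N_0$, depending on $a$ and $\alpha$, with the following property. Suppose that $m\ge N\ge N_0$ and that

$$\kappa_j=0\quad\text{or}\quad|\kappa_j|\ge\alpha^jj!\qquad\text{for each }3\le j\le J+2.\tag{2}$$

Then

$$|\mathcal L_N^{\rm sum}(m)-S|\le CJ^2\log\log N .$$

If also $N\ge\log^2m$, then $|\mathcal L_N^{\rm flat}(m)-S|\le CJ^2\log\log m$.

*Proof.* Given in item 8 of the Appendix. □

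When $J$ is bounded, every regular distribution satisfies (2) for some $\alpha$. Thus, as $N\to\infty$, the leakage divided by $\log N$ tends to a piecewise linear function of $J$. Its slope increases by $1/2$ at $m=N^{j-2}$ for each nonzero $\kappa_j$ with $j\ge3$.

**Corollary 2.** For uniform $a$ and $m\ge N\ge N_0$,

$$\mathcal L_N^{\rm sum}(m)=\frac{\log^2m}{8\log N}\left(1+O\Big(\frac1J+\frac{\log\log N}{\log N}\Big)\right).$$

*Proof.* The odd cumulants vanish. The product formula for the sine gives $|\kappa_{2j}|/(2j)!=3^j\zeta(2j)/(j\pi^{2j})$, so (2) holds for all $j$ with one $\alpha$. Finally, $S=\log N\sum_{j\ge1}(J/2-j)_+=(J^2/8+O(J))\log N$. □

In this regime, halving the leakage requires squaring the number of summands.

## IV. Security Bounds

Throughout this section $a$ is regular. Lemmas 1–5 are proved in items 1–5 of the Appendix.

### A. Comparing Two Signals

The first lemma allows us to round the large components of a signal.

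**Lemma 1.** If $\|x\|_2,\|x'\|_2\in[1/2,2]$, then $\|p_x\|_2\le C$ and $H^2(p_x,p_{x'})\le C\|x-x'\|_2^{1/5}$.

The remaining components may be too many to round, but they smooth the density. Call a density $p$ *$(B,D)$-smooth* if, for $1\le j\le D$, its distributional derivatives satisfy

$$p^{(j)}=s_jp,\qquad \int s_j^2\,p\le B^{2j}.$$

**Lemma 2.** There is $C_0\ge1$ such that, if $x$ has energy at least $\mathcal E>0$ outside its $3D$ components of largest magnitude, then $p_x$ is $(C_0\sqrt{D/\mathcal E},D)$-smooth.

Smooth densities can be compared through their cumulants.

**Lemma 3.** Let $B\ge1$ and $D\ge2$, and let $p,q$ be $(B,D)$-smooth densities with second moments at most $4$. Suppose that $\hat q=\hat p\,e^h$ on $[-2B,2B]$, where $h(t)=\sum_{j\ge1}h_jt^j$ and $\|h\|:=\sum_j|h_j|(4B)^j\le1$. Then

$$H^2(p,q)\le16\|h\|^2+C\sqrt B\,2^{-2D/5}.$$

### B. The Digest

Let $x^{[N]}$ be obtained by replacing each component $x_i$ with $N$ copies of $x_i/\sqrt N$. Sensing $x$ with summed entries is the same as sensing $x^{[N]}$ with entries distributed as $a$. The digest records the $K$ largest components of $x$, a scale, and some power sums of the other components.

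**Lemma 4.** There are $C_1,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $L=\log(1/\epsilon)$. Let the integers $N\ge1$ and $0\le K\le1/\epsilon$ satisfy

$$\lambda:=\sqrt{\frac{C_1L}{N(K+1)}}\le\frac12 .$$

Then the densities $p_{x^{[N]}}$, for unit vectors $x$ of all lengths, can be split into $Z$ classes of squared Hellinger diameter at most $\epsilon$, where

$$\log Z\le CKL+\sum_{j\ge3:\ \kappa_j\neq0}\log\left\lceil CL\lambda^{j-2}\epsilon^{-1/2}\right\rceil.\tag{3}$$

For $K=0$, the same holds for the densities $p_x$ with $\|x\|_2=1$ and $\|x\|^2_\infty\le1/N$.

The passage to mutual information follows the method of [7], with a truncation as in [13].

**Lemma 5.** Let $m\ge3$. Suppose that the densities of a set of unit signals can be split into $Z$ classes of squared Hellinger diameter at most $1/(m\log m)$. Then every distribution on this set satisfies $I(x;y)\le\log Z+C$.

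## V. Attacks on the Measurements

### A. A Vulnerable Signal Distribution

Fix an integer $k\ge2$ and $0<\rho\le1/2$. Let $\xi_1,\dots,\xi_{k-1}$ be independent and uniform on $[0,1/(4k^2)]$, and let $\xi_k=-\sum_{i<k}\xi_i$. Set

$$w_i=1+\rho\Big(\frac{2i-k-1}{2k}+\xi_i\Big),\qquad z_i=\sqrt{w_i},\qquad x=z/\sqrt k.\tag{4}$$

Then $\|x\|_2=1$, $|w_i-1|\le\rho/2$, and the $z_i$ are increasing. Since $|\xi_i|\le1/(4k)$, any two realizations $z,z'$, possibly equal, satisfy

$$|z_i-z_j'|\ge\frac{\rho|i-j|}{6k},\qquad \prod_{j\ne i}|z_i-z'_j|\ge\Big(\frac{\rho}{12e}\Big)^{k-1}.\tag{5}$$

The second bound uses $(i-1)!(k-i)!\ge(k-1)!/2^{k-1}\ge(k/2e)^{k-1}$.

### B. Estimation Attack

Suppose that from $y$ the adversary forms a set of candidates which always has prior probability at most $\omega\le1$, and which contains $x$ with probability at least $1-\beta$. Then

$$I(x;y)\ge(1-\beta)\log(1/\omega)-\log2.\tag{6}$$

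This form of Fano's inequality follows by data processing, since the event that $x$ is a candidate has probability at most $\omega$ when $x$ and $y$ are independent.

To form the set, the adversary compares, for complex $s$,

$$F_x(s)=E\big[e^{\mathrm is\sqrt k\,y_1}\,\big|\,x\big]\qquad\text{and}\qquad F^*(s)=\frac1m\sum_{l=1}^me^{\mathrm is\sqrt k\,y_l}.$$

**Lemma 6.** Suppose that, for all $x$ in (4) and $|s|\le4r$, the expectation exists and $|F_x(s)|\le e^{bk}$. Declare $x$ a candidate if

$$\max_{|s|\le r}|F^*(s)-F_x(s)|\le 2e^{bk/2}m^{-1/2}\log m .$$

Then the true signal is a candidate with probability at least $1-1/\log^2m$.

*Proof.* On $|s|=2r$, the variance of $F^*(s)$ given $x$ is at most $F_x(2\mathrm i\operatorname{Im}s)/m\le e^{bk}/m$. By Cauchy's formula, the maximum above is at most twice the mean of $|F^*-F_x|$ on that circle. Its second moment is thus at most $4e^{bk}/m$, and Markov's inequality applies. □

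## VI. Discussion

### A. Sparsity and Normalization

The distribution of $y$ is invariant under permutations of $x$. Hence signals that are $k$-sparse in the sensing domain have leakage capacity $\mathcal L(m,k)$. For regular entries, the bound $O(\log^2m)$ holds whatever the sparsity basis. It also holds for nonzero signals of arbitrary energy if $y/\|y\|_2$ is transmitted, as proposed in [2], because this vector is a function of $Ax/\|x\|_2$.

### B. Role of the Hypotheses

Neither part of regularity can be dropped from Proposition 1. For noiseless Bernoulli entries, take $x=(\cos\theta,\sin\theta)$ with $0<\theta<\pi/4$. Then $|y_1^2-1|=\sin2\theta$, so $\mathcal L(1,2)=\infty$. Heavy tails can instead cause polynomial leakage.

**Proposition 4.** For every integer $d\ge3$, there is an entry distribution with a density of bounded variation and finite moments of all orders below $d$, such that $\mathcal L(m)\ge m^{1/(10d+1)}$ for infinitely many $m$.

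*Proof.* Given in item 9 of the Appendix. □

## VII. Conclusions and Future Work

For regular entries, the loss of perfect secrecy on unit-energy signals costs $O(\log^2m)$ nats, regardless of the length and distribution of the signal. Among sub-Gaussian distributions, only the Gaussian achieves a smaller order. The results are asymptotic, and we have not optimized the constants.

We have determined the leading constant only in the limit of many summands or very flat signals. Whether $\mathcal L(m)/\log^2m$ converges for a fixed distribution, such as the uniform one, is left open. So are the dependence on the noise level for Bernoulli matrices and the effect of reusing the matrix.

## Appendix

*1) Proof of Lemma 1:* We have $|\phi(t)|\le V/|t|$, $|\phi(t)|<1$ for $t\ne0$, and $|\phi(t)|^2=1-t^2+o(t^2)$ at zero. Hence $|\phi(t)|^2\le(1+\gamma t^2)^{-1}$ on $\mathbb R$ for some $\gamma>0$. Taking products gives

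$$|\hat p_x(t)|^2\le(1+\gamma\|x\|_2^2t^2)^{-1},$$

which bounds $\|p_x\|_2$.

Put $d=\|x-x'\|_2$. Using the same entries for both signals gives $|\hat p_x(t)-\hat p_{x'}(t)|\le d|t|$, and the difference is also at most $C/|t|$. By Plancherel's theorem, $\|p_x-p_{x'}\|_2\le Cd^{1/4}$. The Cauchy–Schwarz inequality on $[-Y,Y]$ and Chebyshev's inequality outside it give

$$\|p_x-p_{x'}\|_1\le C\sqrt Y d^{1/4}+8/Y^2 .$$

Take $Y=d^{-1/10}$.

*2) Proof of Lemma 2:* Let $\mathcal F$ denote Fisher information. We use two published facts about independent variables. Stam's inequality [14] states that $1/\mathcal F(X+Y)\ge1/\mathcal F(X)+1/\mathcal F(Y)$. By [15], if $X_1,X_2,X_3$ have densities of total variations $V_1,V_2,V_3$, then

$$\mathcal F(X_1+X_2+X_3)\le\tfrac12(V_1V_2+V_1V_3+V_2V_3).$$

Sort $x$ by decreasing magnitude, pad it with zeros, and split $\sum_i x_ia_i$ into consecutive triples. The $r$th triple has $1/\mathcal F\ge2x_{3r}^2/(3V^2)$. For $1\le l\le D$, let $Y_l$ be the sum of the triples with $r\equiv l \pmod D$. Then

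$$\frac1{\mathcal F(Y_l)}\ge\frac2{3V^2}\sum_{i\ge1}x_{3Di}^2\ge\frac{2\mathcal E}{9V^2D}.$$

Let $f_l$ be the density of $Y_l$. Differentiating each of the first $j$ factors of $p_x=f_1*\dots*f_D$ once gives $p_x^{(j)}=s_jp_x$, where

$$s_j(u)=E\Big[\prod_{l\le j}\frac{f_l'(Y_l)}{f_l(Y_l)}\ \Big|\ \sum_{l\le D}Y_l=u\Big].$$

By Jensen's inequality and independence, $\int s_j^2p_x\le\prod_{l\le j}\mathcal F(Y_l)$, which proves the lemma.

*3) Proof of Lemma 3:* Write $e^{h(t)}-1=\sum_{j\ge1}d_jt^j$. Then $\sum_j|d_j|(4B)^j\le e^{\|h\|}-1\le2\|h\|$. Define

$$Q(t)=\sum_{j\le D/2}d_jt^j,\qquad g=\sum_{j\le D/2}d_j\,\mathrm i^jp^{(j)},\qquad f=q-p-g .$$

We have $\hat g=Q\hat p$. Minkowski's inequality gives $\int|g|^2/p\le4\|h\|^2$, with the convention $0/0=0$.

For $|t|\le2B$,

$$|\hat f(t)|\le\sum_{j>D/2}|d_j|(2B)^j\le2\cdot2^{-D/2}.$$

Smoothness gives $\|p^{(D)}\|_1\le B^D$, so $|\hat p(t)|\le(B/|t|)^D$, and likewise for $q$. For $|t|>2B$ we also have $|Q(t)|\le2(|t|/B)^{D/2}$, and therefore $|\hat f(t)|\le4(B/|t|)^{D/2}$. It follows that $\|f\|_2^2\le CB2^{-D}$.

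Considering separately the cases $|f|\le|g|$ and $|f|>|g|$, we get

$$(\sqrt q-\sqrt p)^2\le4|g|^2/p+2|f| .$$

Integrating over $[-Y,Y]$ and using Chebyshev's inequality outside gives

$$H^2(p,q)\le16\|h\|^2+2\sqrt{2Y}\|f\|_2+8/Y^2 .$$

Take $Y=2^{D/5}$.

*4) Proof of Lemma 4:* Put $D=\lceil20L\rceil$, $\eta=\epsilon^6$ and $M=N(K+1)$. We take $\epsilon_0$ sufficiently small, and choose $C_1\ge40$ so that $512C_0^2D/R^2\le C_1L$. The hypothesis on $\lambda$ then gives $M\ge6D$.

*Large components.* Sort $x$ by decreasing magnitude and pad it with zeros. Write $x=(u,v)$, where $u$ has $K$ components, and set

$$\tau=|x_{K+1}|,\qquad \sigma_0^2=K\tau^2+\|v\|_2^2 .$$

Then $(K+1)\tau^2\le\sigma_0^2\le1$. If $K\ge1$, round the components of $u$ away from zero to multiples of $\eta/K$, and record the result $\tilde u$.

- If $\sigma_0\le\eta$, record this fact and put $\tilde x=(\tilde u,0)$.
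- Otherwise put $\tilde x=(\tilde u,v)$, and record the power of two $\sigma$ with $\sigma/2<\sigma_0\le\sigma$.

These records take at most $e^{CKL}$ values, since $\sigma=1$ when $K=0$. We have $\|x-\tilde x\|_2\le2\eta$, and $x\mapsto x^{[N]}$ is an isometry. Lemma 1 therefore gives

$$H^2(p_{x^{[N]}},p_{\tilde x^{[N]}})\le C\epsilon^{6/5}\le\epsilon/16.\tag{7}$$

If $\sigma_0\le\eta$, the record determines $\tilde x$ and nothing more is needed. Assume from now on that $\sigma_0>\eta$.

*Smoothness.* Clipping the magnitudes in $\tilde x^{[N]}$ at $\tau/\sqrt N$ yields a vector of energy $\sigma_0^2$ whose squared components are at most $\sigma_0^2/M$. So the energy of $\tilde x^{[N]}$ outside its $3D$ largest components is at least $\sigma_0^2(1-3D/M)\ge\sigma^2/8$. By Lemma 2, its density is $(B,D)$-smooth with

$$B=C_0\sqrt{8D}/\sigma,\qquad 1\le B\le C\sqrt L\,\epsilon^{-6},\qquad (8B\sigma/R)^2\le C_1L .$$

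*Small components.* For $|t|\le2B$ we have $|v_it|/\sqrt N\le2B\sigma/\sqrt M<R$. On this interval, the contribution of $v$ to the characteristic function is

$$\exp\Big(\sum_{j\ge2}\theta_j\Big(\frac{\mathrm it}{8B}\Big)^j\Big),\qquad \theta_j=\frac{\kappa_j}{j!}(8B)^jN^{1-j/2}\sum_iv_i^j .$$

By (1),

$$|\theta_j|\le(8B/R)^j\sigma^2(\sigma/\sqrt M)^{j-2}\le C_1L\lambda^{j-2}.$$

For each $j$ with $\kappa_j\ne0$, split this range into $\lceil16C_1L\lambda^{j-2}\epsilon^{-1/2}\rceil$ intervals of length at most $\sqrt\epsilon/8$, and record the one containing $\theta_j$. For large $j$ there is only one interval. The term $j=2$ is constant when $K=0$, and its cost is absorbed in $CKL$ otherwise. This gives (3).

*Diameter.* Let $x,x'$ have the same record. They share $\tilde u$ and $B$, so Lemma 3 applies to the densities of $\tilde x^{[N]}$ and $\tilde x'^{[N]}$, with

$$\|h\|=\sum_{j\ge2}2^{-j}|\theta_j-\theta_j'|\le\sqrt\epsilon/16 .$$

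Their squared distance is at most $\epsilon/16+CL^{1/4}\epsilon^{-3}2^{-8L}\le\epsilon/4$. Together with (7) and the triangle inequality, this bounds the Hellinger diameter by $\sqrt\epsilon$.

When $K=0$, the argument uses only that $x^{[N]}$ has unit energy and squared components at most $1/N$. This proves the last assertion.

*5) Proof of Lemma 5:* Let $\epsilon=1/(m\log m)$ and let $g$ be the standard Cauchy density. Choose a density $p_l$ in class $l$ and put $q_l=(1-\epsilon)p_l+\epsilon g$. Comparing the conditional law of $y$ with $Z^{-1}\sum_lq_l^{\otimes m}$ gives

$$I(x;y)\le\log Z+m\sup_x\min_l\mathrm{KL}(p_x\|q_l).$$

Let $p$ be in class $l$, $q=q_l$ and $r=p/q$. Then $H^2(p,q)\le6\epsilon$ and $\mathrm{KL}(p\|q)=\int q\,(r\log r-r+1)$. We have

$$r\log r-r+1\le C\big(1+(\log r)_+\big)(\sqrt r-1)^2,$$

so the region $r\le\epsilon^{-6}$ contributes at most $C\epsilon\log(1/\epsilon)$.

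Elsewhere $\log r\le4r^{1/4}\le4\epsilon^{3/2}r^{1/2}$, so the integrand is at most $p\log r\le4\epsilon\,p^{3/2}g^{-1/2}$. By Lemma 1 and the unit variance,

$$\int p^{3/2}g^{-1/2}\le\|p\|_2\Big(\int p/g\Big)^{1/2}\le C .$$

Hence $m\,\mathrm{KL}(p\|q)\le Cm\epsilon\log(1/\epsilon)\le C$.

*6) Proof of Proposition 1:* For small $\epsilon$, apply Lemma 4 with $N=1$ and $K=\lceil4C_1L\rceil$. The sum in (3) has $O(L)$ nonzero terms, each $O(L)$, so $\log Z\le CL^2$. Alternatively, split the sphere into $e^{CnL}$ sets of diameter at most $\epsilon^6$ and apply Lemma 1. Let $\Lambda$ label the classes of the smaller partition.

Since $\delta(Ax,Ax')\le\sqrt m\,H(p_x,p_{x'})$, the first claim follows with $\epsilon=c\vartheta^2/m$. The second follows from Lemma 5 with $\epsilon=c/(m\log m)$.

*7) Proof of Proposition 2:* The function $\phi$ is entire and satisfies $|\phi(s)|\le e^{\nu|s|^2}$. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a quadratic, and $a$ would be Gaussian. So it has a zero $s_0\ne0$, of some multiplicity $\mu$. Choose $\rho\le1/2$ so that

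$$|\phi(s_0u)|\ge c|u-1|^\mu\qquad\text{for real } u \text{ with }|u-1|\le\rho .$$

Use the distribution (4), padded with zeros, with $k=\min\{n,\lfloor c_0\log m\rfloor\}$. Then $F_x(s)=\prod_i\phi(z_is)$, and Lemma 6 applies with $r=2|s_0|$ and $b=16\nu r^2$.

Take two realizations $x,x'$ and an index $i$. The point $s_0/z_i$ lies in $|s|\le r$, and $F_x$ vanishes there. Since $|z_j'/z_i-1|\le\rho$ for all $j$, (5) gives

$$|F_{x'}(s_0/z_i)|\ge\prod_jc\,|z_j'/z_i-1|^\mu\ge e^{-Ck}|z_i-z_i'|^\mu .$$

If both signals are candidates for the same $y$, it follows that

$$|z_i-z_i'|^\mu\le e^{Ck}m^{-1/2}\log m\le m^{-1/4},$$

provided that $c_0$ is small and $m$ is large. Each $\xi_i$ is then confined to an interval of length $3m^{-1/(4\mu)}/\rho$. The candidate set thus has prior probability at most

$$\big(12k^2m^{-1/(4\mu)}/\rho\big)^{k-1}\le m^{-(k-1)/(5\mu)} .$$

By (6), $I(x;y)\ge(k-1)\log m/(10\mu)-\log2$, as required.

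*8) Proof of Proposition 3:* We will use $\log\log m=\log J+\log\log N$.

*Upper bounds.* Apply Lemmas 4 and 5 with $\epsilon=1/(m\log m)$, so that $L\le2\log m$.

- For summed entries, take $K=\lfloor\log m/\log^2N\rfloor$ and $G=2C_1\log^2N$.
- For flat signals, take $K=0$ and $G=2C_1\log m$.

In both cases $KL\le2J^2$ and $\lambda^2\le G/N\le N^{-1/3}$, if $N_0$ is large. The $j$th term of (3) vanishes for $j-2\ge6J$. Each other term is at most

$$\tfrac12\big(\log m-(j-2)\log N\big)_++C\log\log m+3J\log G .$$

The capacity is therefore at most $S+CJ\log\log m+CJ^2\log G$, which gives both upper bounds.

*Lower bounds.* Use (4) with $k=\lfloor J\rfloor+2\le3J$ and $\rho=1/2$, and sense $x^{[N]}$. Its squared components are at most $1/N$, so one argument covers both capacities. With $P_j=\sum_iz_i^j$,

$$F_x(s)=\prod_i\phi(z_is/\sqrt N)^N=\exp\Big(\sum_{j\ge2}\frac{\kappa_j}{j!}N^{1-j/2}P_j(\mathrm is)^j\Big).$$

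By (1), the exponent is analytic and bounded by $Ck$ on $|s|\le4$ when $N_0$ is large. Apply Lemma 6 with $r=1$. Any two candidates satisfy, on the unit disc,

$$|F_{x'}/F_x-1|\le\Delta:=e^{Ck}m^{-1/2}\log m .$$

Since $e^{Ck}\le m^{3C/\log N}$, we may assume $\Delta\le1/2$. The difference of the exponents vanishes at zero, so it is the principal logarithm of this ratio and is bounded by $2\Delta$. Let $T=\{3\le j\le k:\kappa_j\ne0\}$. Cauchy's estimates and (2) give

$$|P_j-P_j'|\le2\Delta\,\alpha^{-j}N^{j/2-1},\qquad j\in T.\tag{8}$$

It remains to bound the prior density of these power sums. By Newton's identities, $z\mapsto(P_1,\dots,P_k)$ is injective on increasing vectors. Its Jacobian is $k!\prod_{i<j}(z_j-z_i)$. Since $P_2=\sum_iw_i=k$ is fixed, the map $(w_1,\dots,w_{k-1})\mapsto(P_j)_{j\le k,\,j\ne2}$ is injective, with Jacobian of modulus

$$\frac{k!\prod_{i<j}(z_j-z_i)}{\prod_i2z_i}\ge e^{-Ck^2}$$

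by (5). The density of $(w_1,\dots,w_{k-1})$ is at most $(8k^2)^{k-1}$, so the image has density at most $e^{Ck^2}$. As $0\le P_j\le k2^j$, its marginal on $T$ obeys a bound of the same form.

By (8), the candidate set therefore has prior probability at most

$$\exp(-S+Ck^2+k\log\log m).$$

Since $S\le\log^2m$, (6) with $\beta=1/\log^2m$ gives $I(x;y)\ge S-CJ^2-CJ\log\log m$. This implies both lower bounds.

*9) Proof of Proposition 4:* Let $k_l=2^{10^l}$ for $l\ge1$. Let $W$ take each of the values $\pm k_l$ with probability $k_l^{-d}$, and be zero otherwise. Put $a=U+W$, with $U$ independent and uniform on $[-1,1]$. This variable has the stated density and moments. Rescaling it to unit variance does not affect the leakage.

Use (4) with $k=k_l$, $\rho=1/2$ and $m=k^{10d+1}$. Call an entry *large* if $|W|=k^{10}$. By union bounds, with probability tending to one as $l\to\infty$:

- every column has a large entry;
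- no row has two large entries;
- no entry has $|W|>k^{10}$.

The respective failure probabilities are at most $ke^{-2k}$, $4k^{3-10d}$ and $4k^{2-90d}$.

On this event, all other entries have magnitude at most $k+1$. A row $r$ with a large entry in column $i$ gives $\sqrt k\,|y_r|/k^{10}=z_i+O(k^{-8})$, while the remaining rows give $O(k^{-8})$. The separation (5) identifies $i$, so every $z_i$ is determined to within $O(k^{-8})$. Applying (6) with $\omega=(Ck^{-6})^{k-1}$ gives $I(x;y)\ge k=m^{1/(10d+1)}$ for large $l$.
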